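# Large Portfolios under Short-Sale Constraints: A Finite-Sample Guarantee for the Out-of-Sample Sharpe Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a lower confidence bound for the true Sharpe ratio of an estimated mean–variance portfolio. With independent normal returns, it is valid at every sample size, for any number of assets, any mean and covariance matrix, and any short-sale limit or proportional shorting fees. It uses no holdout data. It depends only on the sample size, the in-sample Sharpe ratio, and the number of free positions in the portfolio. Its distance from the true Sharpe ratio is of order $T^{-1/2}$, however many assets were searched, and its coverage is asymptotically exact when Sharpe ratios are bounded and the portfolio is profitable. The bound yields a rule for choosing a short-sale limit that falls behind the $1/N$ rule with at most a prescribed probability in every such market.

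JEL classification: C12, C58, G11

Keywords: Short-sale constraints, estimation risk, out-of-sample Sharpe ratio, finite-sample inference

## 1 Introduction

An investor who applies Markowitz (1952) to historical data sees the Sharpe ratio that the optimized portfolio earned in the sample. What she will be paid is its out-of-sample Sharpe ratio, which is usually lower and is often below that of the $1/N$ rule (DeMiguel, Garlappi, and Uppal, 2009). Short-sale constraints narrow the gap, as Jagannathan and Ma (2003) and Fan, Zhang, and Yu (2012) show for portfolio risk.

Tong, Yuan, Zhou, and Zhou (2026) carry this idea to the optimal portfolio. With $N$ assets, $T$ observations and a fixed limit on short positions, they bound the loss in Sharpe ratio by a multiple of $\sqrt{\log N/T}$, and conclude that the portfolio eventually beats $1/N$. The multiple depends on unknown parameters, and they leave the required sample size as an empirical matter. The investor's own question therefore remains: how good is the portfolio estimated from the data she actually has?

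In this paper, we answer that question under the same normal model, with no restriction on the covariance matrix. Our starting point is Proposition 1 of Tong et al., by which a long-only optimum is an unconstrained optimum on the subset of assets that it holds. We find that the size of this subset is all one needs to know about the search that produced it. There are three main results.

First, we give an explicit lower confidence bound for the out-of-sample Sharpe ratio that is valid in finite samples. The number of assets is arbitrary and does not enter the formula. No factor structure, sparsity or eigenvalue bound is needed, and the portfolio need not be consistent. To our knowledge, such a bound is new even for the unconstrained Markowitz portfolio. For that case, Pav (2020) gives approximate bounds that treat the estimated covariance matrix as the true one, and asks how to remove this approximation and guarantee coverage.

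Second, we show that the bound is accurate. It is the lower end of a finite-sample confidence interval whose length is of order $T^{-1/2}$ whenever the in-sample Sharpe ratio is bounded. By contrast, intervals for the population maximum Sharpe ratio must pay a factor $\sqrt{\log N}$. Under mild conditions, the error probability of our bound also converges to its nominal level.

Third, we turn the bound into decisions. We obtain a rule that chooses among short-sale limits and $1/N$ with a finite-sample guarantee. We also obtain a joint bound for the Sharpe ratio and the volatility, which tells the investor how much she can invest without doing worse than the risk-free asset.

Our paper contributes to the distribution theory of estimated portfolios, developed without inequality constraints by Kan and Smith (2008) and Kan, Wang, and Zheng (2024). It is also related to estimators of out-of-sample performance (Paulsen and Söhl, 2020; Bellec, 2023; Meng, Cao, and Wang, 2024) and to tests with data-dependent degrees of freedom (Al Mohamad, van Zwet, Cator, and Goeman, 2020; Cox and Shi, 2023).

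Section 2 sets up the problem. Section 3 presents the bound, its accuracy, and the comparison with $1/N$. Section 4 treats volatility and benchmarks. Section 5 compares our method with earlier ones, and Section 6 concludes.

## 2 Problems of Existing Guarantees

Let the excess returns $\mathbf r_1,\dots,\mathbf r_T$ be independent $N(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors in $\mathbb R^N$, where $T\ge2$ and $\boldsymbol\Sigma$ is positive definite. Let $\widehat{\boldsymbol\mu}$ and $\widehat{\boldsymbol\Sigma}$ be the sample mean and covariance matrix, both with divisor $T$.

Feasible portfolios form a convex polyhedral cone $\Omega$. The leading example is the short-sale limit of Tong et al.,
$$\Omega(\zeta)=\{\mathbf w:\ \mathbf 1^\top\mathbf w_-\le\zeta\,\mathbf 1^\top\mathbf w\},$$
where $\mathbf w_-$ is the vector of short positions. Here $\zeta=0$ prohibits short sales and $\zeta=0.3$ is the 130/30 policy. The unconstrained case $\Omega=\mathbb R^N$ is also allowed.

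Holding $\mathbf w$ may cost a known fee $h(\mathbf w)$ per period, such as a borrowing fee $\mathbf c^\top\mathbf w_-$ with $\mathbf c\ge\mathbf 0$. We assume that $h$ is convex, piecewise linear and positively homogeneous on $\Omega$, and we set $h=+\infty$ outside $\Omega$. Both $\Omega$ and $h$ are fixed before the data are seen.

The Sharpe ratio of a portfolio and its population maximum are
$$\theta(\mathbf w)=\frac{\boldsymbol\mu^\top\mathbf w-h(\mathbf w)}{\sigma(\mathbf w)},\qquad \sigma^2(\mathbf w)=\mathbf w^\top\boldsymbol\Sigma\mathbf w,\qquad\theta_*=\sup_{\mathbf w\ne\mathbf 0}\theta(\mathbf w).$$
An investor with risk aversion $\gamma>0$ chooses
$$\widehat{\mathbf w}\in\operatorname*{argmax}_{\mathbf w}\ \widehat{\boldsymbol\mu}^\top\mathbf w-h(\mathbf w)-\frac\gamma2\mathbf w^\top\widehat{\boldsymbol\Sigma}\mathbf w.\tag{1}$$
Call the sample *regular* if the maximum is attained and positive. Then $\widehat{\mathbf w}$ is almost surely unique, even if $N>T$ (Lemma 1 in the appendix). In other samples the optimizer either holds cash or finds an in-sample arbitrage, and we make no claim about it.

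Two statistics will matter. One is the in-sample Sharpe ratio $\widehat\theta$ of $\widehat{\mathbf w}$, net of fees. The other is the number of *free positions*,
$$\widehat k=N-\dim\partial h(\widehat{\mathbf w}),$$
where $\partial h$ is the subdifferential. For $\Omega(\zeta)$, with or without borrowing fees, $\widehat k$ is almost surely the number of assets held, less one if $\zeta>0$ and the limit binds. In a regular sample, $1\le\widehat k\le T-1$ almost surely.

Our target is the random quantity $\theta(\widehat{\mathbf w})$. The usual way to control it is to bound the estimation error over all feasible portfolios at once. That approach also locates $\theta_*$, and so it cannot avoid a dependence on $N$.

**Proposition 1.** *Let $\boldsymbol\Sigma=(\mathbf I+\mathbf 1\mathbf 1^\top)/2$, with no short sales and no fees. Suppose an interval contains $\theta_*$ with probability at least $1-\delta$ for every $\boldsymbol\mu$. When $\boldsymbol\mu=\mathbf 0$, its length is at least $\frac12\sqrt{\log N/T}$ with probability at least $1-2\delta-N^{-1/4}$.*

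Proof: See the appendix.

A holdout sample avoids this cost, but it evaluates a portfolio built from only part of the data. We want to use all the data for both tasks.

## 3 A Finite-Sample Guarantee

We first define the bound and state its validity. We then measure its accuracy and apply it to the $1/N$ rule.

### 3.1 The Lower Bound

Consider one asset, chosen in advance, with Sharpe ratio $a/\sqrt T$. The probability that its sample Sharpe ratio exceeds $\tau>0$ is the noncentral $t$ probability
$$\Pi(\tau,a)=\mathbb P(\xi+a>\tau\chi_{T-1}),$$
where $\xi$ is standard normal and $\chi_{T-1}$ is an independent chi variable. For an optimized portfolio with $k$ free positions, we replace it by
$$Q_k(\tau,a)=\frac{\partial_a^{\,k-1}\big[e^{s^2a^2/2}\,\Pi(\tau,a)\big]}{\partial_a^{\,k-1}\big[e^{s^2a^2/2}\,\Phi(sa)\big]},\qquad s=\frac1{\sqrt{1+\tau^2}},\tag{2}$$
where $\Phi$ is the standard normal distribution function. No numerical differentiation is needed. The recursions (15) in the appendix compute (2) in $k-1$ steps, and all their terms are nonnegative when $a\ge0$.

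**Proposition 2.** *For $1\le k\le T-1$, the function $Q_k(\tau,\cdot)$ is continuous and strictly increasing on $[0,\infty)$, and tends to one. Its value at zero is $\mathbb P\big(F_{k,T-k}>(T-k)\tau^2/k\big)$.*

Proof: See Lemma 4 in the appendix.

Fix $\delta\in(0,1)$. If the sample is regular and $Q_{\widehat k}(\widehat\theta,0)<\delta$, let $L_\delta$ be the positive root of
$$Q_{\widehat k}\big(\widehat\theta,\sqrt T\,L_\delta\big)=\delta.\tag{3}$$
Otherwise set $L_\delta=0$, which means that nothing is certified.

**Theorem 1.** *For all $N\ge1$, $T\ge2$, $\boldsymbol\mu$, $\boldsymbol\Sigma$, $\Omega$, $h$ and $\delta$,*
$$\mathbb P\big(L_\delta>0\ \text{ and }\ \theta(\widehat{\mathbf w})<L_\delta\big)\le\delta.$$

Proof: See the appendix.

The inequality is attained. Without constraints or fees, with $N<T$ and $\boldsymbol\mu=\mathbf 0$, the event is the rejection region of Hotelling's test and has probability exactly $\delta$.

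Theorem 1 gives the same bound to two long-only portfolios with the same $T$, $\widehat\theta$ and number of holdings, even if one was selected from fifty assets and the other from fifty thousand. A wider search inflates $\widehat\theta$, but it also leaves a trace in $\widehat k$, and correcting for that trace is enough.

The theorem also bears on the stochastic discount factor (SDF). Suppose an SDF $Y$ with $\mathbb EY>0$ respects the frictions, so that $\mathbb E[Y\mathbf w^\top\mathbf r]\le h(\mathbf w)\,\mathbb EY$ on $\Omega$. Then $\mathrm{sd}(Y)/\mathbb EY\ge\theta_*$ (Luttmer, 1996). Hence $L_\delta$ is a finite-sample lower confidence bound for the volatility of every such SDF, relative to its mean.

### 3.2 Estimation Accuracy

For a regular sample, put
$$\widehat s=\frac1{\sqrt{1+\widehat\theta^2}},\qquad\widehat r=\widehat s\,\widehat\theta\sqrt{T-1},\qquad\widehat t=\sqrt{2\log\frac2{\delta\widehat s^{\,3}}}.$$
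Let $\ell(r)=\max\{r-(\widehat k-1)/r,\,0\}$ for $r>0$, and $\ell(r)=0$ for $r\le0$. Define
$$\overline L_\delta=\frac{\ell(\widehat r+\widehat t)}{\widehat s\sqrt T}.$$

**Theorem 2.** *In the setting of Theorem 1, the probability that the sample is regular and $\theta(\widehat{\mathbf w})>\overline L_\delta$ is at most $\delta$. In a regular sample,*
$$L_\delta\ge\frac{\ell(\widehat r-\widehat t)}{\widehat s\sqrt T}\qquad\text{and}\qquad\overline L_\delta-L_\delta\le4\,\widehat t\,\sqrt{\frac{1+\widehat\theta^2}{T}}.\tag{4}$$

Proof: See the appendix.

Thus $[L_\delta,\overline L_\delta]$ misses $\max\{\theta(\widehat{\mathbf w}),0\}$ with probability at most $2\delta$. For bounded $\widehat\theta$, its length has the same order as that of an interval for a single asset. Setting $\widehat t=0$ shows where it lies: for large $T$, it is near the positive part of
$$\widehat\theta-\frac{\widehat k-1}{T}\Big(\widehat\theta+\frac1{\widehat\theta}\Big).\tag{5}$$

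The constants in Theorem 2 are crude. The next result shows that $L_\delta$ itself is not conservative in large samples.

**Theorem 3.** *Consider a sequence of markets without fees, in which $T\to\infty$ while $N$, $\Omega$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$ vary freely. Suppose that, for some constants $0<c_0<C_0<\infty$,*

*(i) $\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu\le C_0^2$;*

*(ii) with probability tending to one, the sample is regular, $\theta(\widehat{\mathbf w})\ge c_0$ and $\widehat\theta\le C_0$.*

*Then $Q_{\widehat k}\big(\widehat\theta,\sqrt T\theta(\widehat{\mathbf w})\big)$ converges in distribution to the uniform law on $(0,1)$. In particular, the probability in Theorem 1 tends to $\delta$, and the coverage of $[L_{\delta/2},L_{1-\delta/2}]$ tends to $1-\delta$.*

Proof: See the appendix.

These conditions do not require consistency. They cover the unconstrained portfolio with $N/T\to\eta\in(0,1)$ and a fixed $\theta_*>0$, although its Sharpe ratio stays away from the optimum.

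### 3.3 Beating the $1/N$

Fix short-sale limits $\zeta_1,\dots,\zeta_J$, with estimated portfolios $\widehat{\mathbf w}_j$ and bounds $L_{\delta,j}$. Let $\theta_0$ be the Sharpe ratio of the $1/N$ rule. Let $A_-$ and $A_+$ be its usual noncentral $t$ confidence limits, each with error probability $\delta$.

The investor takes the portfolio with the largest $L_{\delta,j}$ if that bound exceeds $\max\{A_+,0\}$. Otherwise she keeps $1/N$. Call her choice $\widetilde{\mathbf w}$.

**Corollary 1.** *For all $N$, $T$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$,*
$$\mathbb P\big(\theta(\widetilde{\mathbf w})\ge\theta_0\big)\ge1-(J+1)\delta.$$
*If $\theta_0\ge0$, then with probability at least $1-2(J+1)\delta$,*
$$\theta(\widetilde{\mathbf w})\ge\theta(\widehat{\mathbf w}_j)-e_j-(A_+-A_-)$$
*for every $j$ with a regular sample, where $e_j$ is the length bound in (4) for portfolio $j$.*

Proof: See the appendix.

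For bounded Sharpe ratios, the rule comes within order $T^{-1/2}$ of the best candidate. An overall error probability $\alpha$ requires $\delta$ of order $\alpha/J$, so comparing $J$ limits costs a factor of order $\sqrt{\log(J/\alpha)}$. The number of assets plays no role.

## 4 Volatility, Utility, and Benchmarks

To decide how much to invest, the investor also needs the true volatility. Let $\widehat\sigma$ be the sample volatility of $\widehat{\mathbf w}$, and let $\widehat\rho=\widehat s\,\widehat\theta$. Let $v_\delta(b)$ be the $\delta$-quantile of the density proportional to $v^{T-\widehat k}e^{-(v-b)^2/2}$ on $v>0$. Define
$$\overline\sigma=\frac{\sqrt T\,\widehat\sigma}{\widehat s\;v_\delta\big(\widehat\rho\sqrt T\,L_\delta\big)}.$$

**Theorem 4.** *In the setting of Theorem 1, with probability at least $(1-\delta)^2$, either $L_\delta=0$ or*
$$\theta(\widehat{\mathbf w})\ge L_\delta\qquad\text{and}\qquad\sigma(\widehat{\mathbf w})\le\overline\sigma.$$
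*When $L_\delta>0$ and these inequalities hold, the position $\mathbf w=L_\delta\widehat{\mathbf w}/(\gamma\overline\sigma)$ has strictly positive utility $\boldsymbol\mu^\top\mathbf w-h(\mathbf w)-\gamma\sigma^2(\mathbf w)/2$.*

Proof: See the appendix.

The plug-in portfolio can have negative utility when $N/T$ is large. The rescaled position, with cash held when $L_\delta=0$, does so with probability less than $2\delta$. Theorem 4 also applies when $h$ is a LASSO penalty that is not actually paid. On the same event, if $L_\delta>0$, the Sharpe ratio before the penalty is at least $L_\delta+h(\widehat{\mathbf w})/\overline\sigma$.

Finally, suppose that $\mathbf r_t=\boldsymbol\alpha+\mathbf B\mathbf f_t+\boldsymbol\varepsilon_t$, with $K\le T-2$ freely traded factors whose sample covariance matrix is nonsingular. The factors may have any distribution, provided the residuals are independent $N(\mathbf 0,\boldsymbol\Sigma)$ given the factors. Apply (1) to the estimated alphas and residual covariance matrix, so that $\theta$ becomes the information ratio.

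Let $\widehat\theta_f$ be the maximum sample Sharpe ratio of the factors. As in Gibbons, Ross, and Shanken (1989), the estimated alphas are conditionally normal with covariance $(1+\widehat\theta_f^2)\boldsymbol\Sigma/T$. They are independent of $T\widehat{\boldsymbol\Sigma}$, which is Wishart with $T-K-1$ degrees of freedom. The proof of Theorem 1 uses only this normal–Wishart structure. The theorem therefore holds for the information ratio if $\chi_{T-1}$ is replaced by $\chi_{T-K-1}$ and both arguments in (3) are divided by $(1+\widehat\theta_f^2)^{1/2}$.

## 5 A Comparison

### 5.1 Out-of-Sample Performance

Kan, Wang, and Zheng (2024) derive the joint distribution of the in-sample and out-of-sample Sharpe ratios without constraints. It depends on the unknown $\theta_*$ and requires $N<T$. Paulsen and Söhl (2020) obtain the unbiased estimator $\widehat\theta-(N-1)/(T\widehat\theta)$ for known covariance, which is the ancestor of (5). Pav (2020) builds approximate confidence bounds on it, and reports near-nominal coverage once $T$ is about $100N$.

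Meng, Cao, and Wang (2024) give consistent estimators for ridge-type portfolios. In regression, Bellec (2023, 2026) estimates out-of-sample error for convex penalties when dimension and sample size are comparable. The use of an active-set count to measure overfitting comes from that literature. These results give estimators and rates of approximation, whereas Theorem 1 gives a stated error probability at every sample size.

### 5.2 Inference after Selection

If $\boldsymbol\Sigma$ were known, one could condition on the direction of the portfolio and obtain an exact pivot. This is the method of Lee, Sun, Sun, and Taylor (2016) and Yang, Barber, Jain, and Lafferty (2016). Pav (2026) applies it to the best of several strategies. With an estimated covariance matrix, conditioning no longer removes the unknown parameters. The chance that the other assets are left out depends on both those parameters and $\widehat\theta$. It appears as the factor $g_F(s)$ in Lemma 1.

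Our proof leaves this factor unknown. As $\widehat\theta$ varies, Gaussian mass moves between selections whose sizes differ by one, according to a divergence identity (Lemma 2). The function (2) is built so that these flows cancel when summed over all selections. The resulting guarantee is unconditional, and we do not claim it given $\widehat k$.

In the boundary case $\theta_*\le0$, Theorem 1 reduces to a statement about an $F$ test with $\widehat k$ degrees of freedom. That case is related to the one-sided tests of Perlman (1969). It is also related to Al Mohamad et al. (2020) and Cox and Shi (2023), whose finite-sample results take the covariance matrix as known, at least up to scale. Our concern is the size of the Sharpe ratio when it is positive.

The density calculation in Lemma 1 is of Kac–Rice type (Taylor, Loftus, and Tibshirani, 2016). The decomposition by faces is familiar from Steiner formulas (McCoy and Tropp, 2014). Comparing a random optimization problem with a Gaussian projection is the idea behind the Gaussian min–max theorem (Thrampoulidis, Oymak, and Hassibi, 2014; Han, 2023).

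## 6 Conclusion

The out-of-sample Sharpe ratio of a constrained Markowitz portfolio can be bounded from the same data that produced the portfolio. The bound is valid in finite samples, is accurate to order $T^{-1/2}$, and does not depend on the number of assets. An investor can therefore check whether a given amount of short selling beats $1/N$ in her own market.

The guarantee rests on independent normal returns, or on conditionally normal residuals in a factor model. We have not established it under heavy tails or changing parameters, and its empirical performance remains to be studied.

## References

Al Mohamad, Diaa, Erik W. van Zwet, Eric A. Cator, and Jelle J. Goeman, 2020, Adaptive critical value for constrained likelihood ratio testing, *Biometrika* 107, 677–688.

Bellec, Pierre C., 2023, Out-of-sample error estimation for M-estimators with convex penalty, *Information and Inference* 12, 2782–2817.

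Bellec, Pierre C., 2026, Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties, arXiv:2611.21877.

Cox, Gregory, and Xiaoxia Shi, 2023, Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models, *Review of Economic Studies* 90, 201–228.

DeMiguel, Victor, Lorenzo Garlappi, and Raman Uppal, 2009, Optimal versus naive diversification: How inefficient is the 1/N portfolio strategy?, *Review of Financial Studies* 22, 1915–1953.

Fan, Jianqing, Jingjin Zhang, and Ke Yu, 2012, Vast portfolio selection with gross-exposure constraints, *Journal of the American Statistical Association* 107, 592–606.

Gibbons, Michael R., Stephen A. Ross, and Jay Shanken, 1989, A test of the efficiency of a given portfolio, *Econometrica* 57, 1121–1152.

Han, Qiyang, 2023, Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions, *Annals of Statistics* 51, 1611–1638.

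Jagannathan, Ravi, and Tongshu Ma, 2003, Risk reduction in large portfolios: Why imposing the wrong constraints helps, *Journal of Finance* 58, 1651–1683.

Kan, Raymond, and Daniel R. Smith, 2008, The distribution of the sample minimum-variance frontier, *Management Science* 54, 1364–1380.

Kan, Raymond, Xiaolu Wang, and Xinghua Zheng, 2024, In-sample and out-of-sample Sharpe ratios of multi-factor asset pricing models, *Journal of Financial Economics* 155, 103837.

Lee, Jason D., Dennis L. Sun, Yuekai Sun, and Jonathan E. Taylor, 2016, Exact post-selection inference, with application to the lasso, *Annals of Statistics* 44, 907–927.

Luttmer, Erzo G. J., 1996, Asset pricing in economies with frictions, *Econometrica* 64, 1439–1467.

Markowitz, Harry, 1952, Portfolio selection, *Journal of Finance* 7, 77–91.

McCoy, Michael B., and Joel A. Tropp, 2014, From Steiner formulas for cones to concentration of intrinsic volumes, *Discrete and Computational Geometry* 51, 926–963.

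Meng, Xuran, Yuan Cao, and Weichen Wang, 2024, Estimation of out-of-sample Sharpe ratio for high dimensional portfolio optimization, Working paper.

Paulsen, Dirk, and Jakob Söhl, 2020, Noise fit, estimation error and a Sharpe information criterion, *Quantitative Finance* 20, 1027–1043.

Pav, Steven E., 2020, Inference on achieved signal noise ratio, arXiv:2005.06171.

Pav, Steven E., 2026, Post selection estimation of Sharpe ratios, arXiv:2606.01650.

Perlman, Michael D., 1969, One-sided testing problems in multivariate analysis, *Annals of Mathematical Statistics* 40, 549–567.

Taylor, Jonathan E., Joshua R. Loftus, and Ryan J. Tibshirani, 2016, Inference in adaptive regression via the Kac–Rice formula, *Annals of Statistics* 44, 743–770.

Thrampoulidis, Christos, Samet Oymak, and Babak Hassibi, 2014, The Gaussian min-max theorem in the presence of convexity, arXiv:1408.4837.

Tong, Han, Ming Yuan, Guofu Zhou, and Jason Zhou, 2026, Large portfolios under flexible short-sale constraints: Optimality, estimation accuracy, and beating 1/N, Working paper.

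Yang, Fan, Rina Foygel Barber, Prateek Jain, and John Lafferty, 2016, Selective inference for group-sparse linear models, *Advances in Neural Information Processing Systems* 29.

## A Proofs

We first fix notation. Lemmas 1–6 are stated and proved in Section A.7, without using the theorems.

**Standard form.** Let $\nu=T-1$. The function $h$ is the support function of a nonempty polyhedron $D_0$. Put
$$x=\sqrt T\,\boldsymbol\Sigma^{-1/2}(\widehat{\boldsymbol\mu}-\boldsymbol\mu),\qquad S=T\boldsymbol\Sigma^{-1/2}\widehat{\boldsymbol\Sigma}\boldsymbol\Sigma^{-1/2},\qquad D=\sqrt T\,\boldsymbol\Sigma^{-1/2}(D_0-\boldsymbol\mu).$$
Then $S=Z^\top Z$, where $x$ and the $\nu\times N$ matrix $Z$ have independent standard normal entries. Let $h_D$ be the support function of $D$. With $w=\gamma\boldsymbol\Sigma^{1/2}\mathbf w/\sqrt T$, problem (1) becomes
$$\max_w\ w^\top x-h_D(w)-\tfrac12w^\top Sw.\tag{6}$$
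By homogeneity, a solution satisfies $w^\top x-h_D(w)=w^\top Sw$. So, in a regular sample, its direction $u=w/\|w\|$ satisfies
$$\widehat\theta=\|Zw\|,\qquad\widehat a:=\sqrt T\,\theta(\widehat{\mathbf w})=-h_D(u),\qquad\|Zu\|=\sqrt T\,\widehat\sigma/\sigma(\widehat{\mathbf w}).$$

**Faces.** For a nonempty face $F$ of $D$, let $k(F)=N-\dim F$. Let $C_F$ be its normal cone and $V_F$ the span of $C_F$, which has dimension $k(F)$. All points of $F$ have the same projection $p_F$ on $V_F$. Let $U_F$ be the set of unit vectors in $C_F$, with surface measure $du$ (counting measure if $k(F)=1$). For $u\in U_F$, put
$$a=-u^\top p_F=-h_D(u),\qquad m=\|p_F\|^2-a^2\ge0.$$
Note that $m=0$ when $k(F)=1$.

Write $\phi_j$ for the standard normal density in dimension $j$, and $\phi=\phi_1$. Let $g_F(s)$ be the integral of $\phi_N$ over $sF$ with respect to $(\dim F)$-dimensional volume. For a family $f=(f_k)_{k\ge1}$ of functions of $(s,a,m)$, define
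$$\langle f\rangle_s=\sum_{F:\,k(F)\ge1}g_F(s)\int_{U_F}f_{k(F)}\,du.$$
For functions of $(s,a)$, with $f_0=0$, define
$$(\mathcal Af)_k=\big[\partial_sf_k-sa^2f_k-(k-1)af_{k-1}\big]+m\big[\partial_af_{k-1}-sf_k\big].\tag{7}$$

**Special functions.** For $0<s<1$, let $\rho=\sqrt{1-s^2}$, $\tau=\rho/s$ and $r_s=\rho\sqrt\nu$. Write $n=\nu+1-k$. The constants $\kappa_j=\int_0^\infty r^{j-1}e^{-r^2/2}dr$ satisfy $\kappa_j\kappa_{j+1}=\sqrt{\pi/2}\,(j-1)!$. Set
$$\kappa=2\kappa_{\nu+1}=\sqrt{2\pi}\,(\nu-1)!/\kappa_\nu.$$
Let $H_j(b)=\frac1{j!}\int_0^\infty v^j\phi(v-b)\,dv$ for $j\ge0$, and let $H_{-1}=\phi$ and $H_{-2}=\phi'$. Then $H_j'=H_{j-1}$. Define
$$\psi_k(r)=r^{k-1}e^{sar-r^2/2},\qquad M_k=\int_0^\infty\psi_k(r)\,dr,\qquad G_k=s^{1-k}\partial_a^{\,k-1}\big[\sqrt{2\pi}\,e^{s^2a^2/2}\Pi(\tau,a)\big],$$
$$E_k=\kappa\rho^{k-1}s^{\nu-k}H_{\nu-k}(\rho a)\quad(0\le k\le\nu+2),\qquad P_k=\frac ns E_{k-1}\quad(1\le k\le\nu),$$
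and $P_k=0$ for $k>\nu$.

Since $M_1=\sqrt{2\pi}\,e^{s^2a^2/2}\Phi(sa)$, we have $Q_k=G_k/M_k$. We regard $Q_k$ as a function of $(s,a)$ and write $q_k(s)=Q_k(s,0)$. For $a\ge0$, the mode of $\psi_k$ and its offset from $r_s$ are
$$\bar r_k=\tfrac12\Big(sa+\sqrt{s^2a^2+4(k-1)}\Big),\qquad d_k=\bar r_k-r_s.$$

### A.1 Proof of Proposition 1

This is a standard mixture argument. Let $\epsilon^2=\log N/(4T)$. If $\boldsymbol\mu=\mathbf 0$, then $\theta_*=0$. If $\boldsymbol\mu$ is $\epsilon$ times the $j$th coordinate vector, then $\theta_*=\epsilon$, because $\sigma(\mathbf w)\ge w_j$ for $\mathbf w\ge\mathbf 0$, with equality for asset $j$ alone.

The matrix $\boldsymbol\Sigma^{-1}$ has diagonal entries at most $2$ and negative off-diagonal entries. The chi-square divergence of the equal mixture of these $N$ markets from the market $\boldsymbol\mu=\mathbf 0$ is therefore
$$N^{-2}\sum_{i,j}\exp\big(T\epsilon^2(\boldsymbol\Sigma^{-1})_{ij}\big)-1\le e^{2T\epsilon^2}/N=N^{-1/2}.$$
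So the total variation distance is at most $N^{-1/4}$. When $\boldsymbol\mu=\mathbf 0$, the interval thus contains both $0$ and $\epsilon$ with probability at least $1-2\delta-N^{-1/4}$. □

### A.2 Proof of Theorem 1

Let $\widehat Q=Q_{\widehat k}(\widehat s,\max\{\widehat a,0\})$ in a regular sample, and $\widehat Q=1$ otherwise. By Proposition 2, it suffices to prove
$$\mathbb P(\widehat Q\le\delta)\le\delta.\tag{8}$$

Fix $0<\epsilon<1-\delta$. Choose a concave, nondecreasing $C^1$ function $\Lambda$ on $[0,\infty)$ such that $\Lambda(q)=q$ for $q\le\delta$ and $\Lambda(q)=\lambda$ for $q\ge\delta+\epsilon$. The constant $\lambda$ is at most $\delta+\epsilon$. Choose a nondecreasing $C^1$ function $\omega$ that equals $0$ for $a\le0$ and $1$ for $a\ge\epsilon$. Let $\beta_k=\Lambda(q_k)/q_k$, and define
$$f_k=\begin{cases}M_k\Lambda(Q_k),&k\le\nu,\ a\ge0,\\ G_k\beta_k,&k\le\nu,\ a\le0,\\ \lambda\,\omega(a)M_k,&k>\nu.\end{cases}$$
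The first two expressions agree at $a=0$, so Lemma 2 applies. We bound both brackets in (7) from below. The second bracket at level $k+1$ is nonnegative if $\partial_af_k\ge sf_{k+1}$, and at level one it is multiplied by $m=0$.

*Case 1: $k\le\nu$ and $a>0$.* For $1\le j\le\nu+1$, concavity gives
$$B_j:=\Lambda'(Q_k)G_j+\big[\Lambda(Q_k)-Q_k\Lambda'(Q_k)\big]M_j\ \ge\ M_j\Lambda(Q_j).\tag{9}$$
By (14), $\partial_af_k=sB_{k+1}\ge sf_{k+1}$. For $k=\nu$ this uses $Q_{\nu+1}\ge1$ from Lemma 4(b), which gives $\Lambda(Q_{\nu+1})=\lambda$. By (16),
$$\partial_sf_k-sa^2f_k=\Lambda'(Q_k)P_k+(k-1)aB_{k-1}+1_{\{k=1\}}\,a\big[\Lambda(Q_1)-Q_1\Lambda'(Q_1)\big].\tag{10}$$
The last term is nonnegative, and $B_{k-1}\ge f_{k-1}$ for $k\ge2$. So the first bracket is at least $\Lambda'(Q_k)P_k$.

*Case 2: $k\le\nu$ and $a\le0$.* The ratio $\Lambda(q)/q$ is nonincreasing and $q_k$ increases with $k$. So $\beta_k$ is nonincreasing in $k$, and $\partial_af_k=sG_{k+1}\beta_k\ge sf_{k+1}$. For $k=\nu$ this holds because $G_{\nu+1}>0=f_{\nu+1}$.

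By (16), the first bracket equals
$$\beta_kP_k+G_k\beta_k'+(k-1)aG_{k-1}(\beta_k-\beta_{k-1}).$$
The last term is nonnegative. Also $\beta_k'=(\Lambda'(q_k)-\beta_k)\,q_k'/q_k$ and $\Lambda'(q_k)\le\beta_k$. Lemma 4(c) therefore gives $G_k\beta_k'\ge(\Lambda'(q_k)-\beta_k)P_k$. So the first bracket is at least $\Lambda'(q_k)P_k$.

*Case 3: $k>\nu$.* Since $\omega'\ge0$, we have $\partial_af_k\ge sf_{k+1}$. The first bracket vanishes for $k\ge\nu+2$. For $k=\nu+1$ it equals $\nu a(\lambda\omega M_\nu-f_\nu)$. This is nonnegative for $a\le0$ and for $a\ge\epsilon$. In between, it is at least $-\nu\epsilon M_\nu(1,1)$.

There are finitely many faces, and $g_F\le1$. The three cases thus give
$$\langle\mathcal Af\rangle_s\ge\big\langle P_k\,1\{Q_k(s,\max\{a,0\})\le\delta\}\big\rangle_s-C\epsilon,$$
where $C$ depends on neither $s$ nor $\epsilon$.

Now $\langle f\rangle_s\ge0$ for all $s$. At $s=1$ we have $G_k=M_k$, so $f_k\le\lambda M_k$ and $\lim_{s\uparrow1}\langle f\rangle_s\le\lambda$. Integrating over $s$ and using Lemmas 1 and 2, we obtain
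$$\mathbb P(\widehat Q\le\delta)\le\delta+\epsilon+C\epsilon.$$
Letting $\epsilon\downarrow0$ proves (8). □

### A.3 Proof of Theorem 2

Let $t_s=\sqrt{2\log(2/(\delta s^3))}$ and $c(s)=r_s+t_s$. Both summands decrease in $s$, so $-c'\ge|r_s'|$. The event $\theta(\widehat{\mathbf w})>\overline L_\delta$ says that $sa>\ell(c(s))$ at $(k,s,a)=(\widehat k,\widehat s,\widehat a)$.

At such a point, $a>0$ and $(\log\psi_k)'(c)>0$. Since $(\log\psi_k)''\le-1$, it follows that $\psi_k(r_s)\le e^{-t_s^2/2}\psi_k(c)$. Lemma 5(a) then gives
$$P_k\le\delta\,|r_s'|\,\psi_k(c)\le\delta\,(a-c')\,\psi_k(c).$$
By Lemmas 1 and 6, the event has probability at most $\delta$.

For (4), suppose that $a_0=\ell(\widehat r-\widehat t)/\widehat s$ is positive. At $(\widehat s,a_0)$ we have $d_{\widehat k}=-\widehat t$. Lemma 5(b) gives $Q_{\widehat k}\le\delta\widehat s^{\,2}<\delta$, and hence $\sqrt TL_\delta\ge a_0$. This also holds trivially if $a_0=0$. Finally, $\ell$ is $2$-Lipschitz, which gives the length bound. □

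### A.4 Proof of Theorem 3

Here $C$ denotes constants that depend only on $c_0$ and $C_0$. Without fees, $D_0$ is a cone, so every face of $D$ contains $-\sqrt T\boldsymbol\Sigma^{-1/2}\boldsymbol\mu$. By (i), $a^2+m\le C_0^2T$.

Let $s_0=(1+C_0^2)^{-1/2}$ and $\mathcal R=\{s>s_0/2,\ a>c_0\sqrt T/2\}$. Choose a $C^1$ function $\omega(s,a)$ with values in $[0,1]$ that vanishes outside $\mathcal R$, equals one on $\{s\ge s_0,\ a\ge c_0\sqrt T\}$, and satisfies $|\omega_s|\le C$ and $|\omega_a|\le C/\sqrt T$.

Put $\Lambda(q)=q(1-q)$ and $\Delta_k=Q_k-Q_{k-1}$. Take $f_k=\omega M_k\Lambda(Q_k)$ for $k\le\nu$, and $f_k=0$ otherwise. Then $\langle f\rangle_s$ tends to zero at both ends of $(0,1)$. By Lemma 2,
$$\int_0^1\langle\mathcal Af\rangle_s\,ds=0.\tag{11}$$

For this $\Lambda$, the quantity in (9) is exactly $B_j=M_j[\Lambda(Q_j)+(Q_j-Q_k)^2]$. The calculation in Case 1 therefore gives, for $2\le k\le\nu$,
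$$(\mathcal Af)_k=\omega(1-2Q_k)P_k+\omega\big[(k-1)aM_{k-1}+msM_k\big]\Delta_k^2+\omega_sM_k\Lambda(Q_k)+m\omega_aM_{k-1}\Lambda(Q_{k-1}).$$
At the two ends, using $0<Q_\nu<1\le Q_{\nu+1}$,
$$(\mathcal Af)_1=\omega(1-2Q_1)P_1+\omega aQ_1^2+\omega_sM_1\Lambda(Q_1),$$
$$(\mathcal Af)_{\nu+1}\le\omega msM_{\nu+1}\Delta_{\nu+1}^2+m\omega_aM_\nu\Lambda(Q_\nu).$$
All higher levels vanish.

On $\mathcal R$, (15) gives $M_{k-1}\le M_k/(sa)\le CM_k/\sqrt T$. Lemmas 4(b) and 5(c) then give
$$0<\Delta_k\le E_{k-1}/M_k\le CT^{-1/2}e^{-d_{k-1}^2/2}\quad(2\le k\le\nu+1),\qquad\Lambda(Q_k)\le Ce^{-d_k^2/2}\quad(k\le\nu).$$
Moreover $|d_k-d_{k-1}|\le1$. Also $a\le CM_1/T$, because $M_1\ge e^{s^2a^2/2}$. Hence, for every $k$,
$$(\mathcal Af)_k\le\omega(1-2Q_k)P_k+CM_k\big(e^{-|d_k|}+T^{-1}\big)1_{\mathcal R}.\tag{12}$$

Next, apply Lemma 6 to $c(s)=r_s+t$, and integrate over $t\in\mathbb R$ against $e^{-|t|}$. This gives
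$$\int_0^1\Big\langle1_{\{a>0\}}\,a\int_0^\infty\psi_k(r)e^{-|r-r_s|}dr\Big\rangle_sds\le2.$$
By (20), the inner integral is at least a universal constant times $M_ke^{-|d_k|}$. Since $a>c_0\sqrt T/2$ on $\mathcal R$,
$$\int_0^1\big\langle M_ke^{-|d_k|}1_{\mathcal R}\big\rangle_s\,ds\le C/\sqrt T.\tag{13}$$

Combining (11)–(13) with Lemma 1 and $\langle M\rangle_s\le1$ yields
$$\mathbb E\big[\omega(\widehat s,\widehat a)(2\widehat Q-1);\ \text{regular}\big]\le C/\sqrt T.$$
By (ii), it follows that $\limsup\mathbb E\widehat Q\le1/2$. On the other hand,
$$\mathbb E\widehat Q-\tfrac12=\int_0^1\big[\delta-\mathbb P(\widehat Q\le\delta)\big]d\delta,$$
and the integrand is nonnegative by (8). So the distribution functions converge to the uniform one in $L^1$, and by monotonicity they converge pointwise. The coverage statements follow from Proposition 2. □

### A.5 Proof of Corollary 1

Suppose that none of the $J$ lower bounds fails and that $\theta_0\le A_+$. This has probability at least $1-(J+1)\delta$. If the investor leaves $1/N$, then $\theta(\widetilde{\mathbf w})\ge\max_jL_{\delta,j}>A_+\ge\theta_0$. This proves the first claim.

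Suppose also that $\theta_0\ge A_-$ and that none of the upper bounds fails. Then $L_{\delta,j}\ge\theta(\widehat{\mathbf w}_j)-e_j$ by Theorem 2. If she leaves $1/N$, then $\theta(\widetilde{\mathbf w})\ge L_{\delta,j}$. If she stays, then $L_{\delta,j}\le A_+\le\theta_0+A_+-A_-$, because $A_+\ge\theta_0\ge0$. Either way, the second claim follows. □

### A.6 Proof of Theorem 4

Condition on a regular sample and on $(F,u,\widehat s)$. These determine $L_\delta$ and $\widehat a$. By Lemma 1, the event $\|Zu\|/\widehat s\ge v_\delta(\widehat\rho\,\widehat a)$ has conditional probability exactly $1-\delta$. Count irregular samples as successes. With probability at least $(1-\delta)^2$, this event occurs and the bound of Theorem 1 does not fail.

If in addition $L_\delta>0$, then $\widehat a\ge\sqrt TL_\delta$. The densities that define $v_\delta$ have a monotone likelihood ratio, so $v_\delta$ is increasing. Hence $\sigma(\widehat{\mathbf w})\le\overline\sigma$.

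Put $y=L_\delta\,\sigma(\widehat{\mathbf w})/\overline\sigma$, so that $0<y\le\theta(\widehat{\mathbf w})$. The utility of the stated position is $y\,(\theta(\widehat{\mathbf w})-y/2)/\gamma>0$. □

### A.7 Auxiliary Results

We use repeatedly the identity $X^2+(\tau X-a)^2=(X/s-\rho a)^2+s^2a^2$. It implies
$$\int_0^\infty X^je^{-X^2/2}\phi(\tau X-a)\,dX=j!\,s^{j+1}e^{-s^2a^2/2}H_j(\rho a).\tag{$*$}$$

**Lemma 1.** *In almost every regular sample, (6) has a unique solution $w$, and $F=\partial h_D(w)$ has $1\le k(F)=\widehat k\le\nu$. For nonnegative measurable functions $\varphi_k$,*
$$\mathbb E\big[\varphi_{\widehat k}(\widehat s,\widehat a);\ \text{regular}\big]=\int_0^1\langle\varphi_kP_k\rangle_s\,ds.$$
*Given $(F,u)$ and $\widehat s=s$, the variable $\|Zu\|/s$ has density proportional to $v^n\phi(v-\rho a)$ on $v>0$.*

*Proof.* A vector $w$ solves (6) if and only if $y=x-Sw$ belongs to $D$ and $w$ is normal to $D$ at $y$. By strict concavity in $Zw$, all solutions have the same $y$. Let $F$ be the face that contains $y$ in its relative interior. Write $V=V_F$, $p=p_F$ and $k=k(F)$, and use the subscript $V$ for restriction to $V$. Then $w\in C_F$ and
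$$S_Vw=x_V-p.$$

If $k>\nu$, then $S_V$ is singular and this equation almost surely has no solution. If $k=0$, then $w=0$. For $1\le k\le\nu$, the vector $w=S_V^{-1}(x_V-p)$ is unique and has a density on $V$. So it almost surely avoids zero and the relative boundary of $C_F$, which gives $\partial h_D(w)=F$. Up to null sets, the regular samples are thus the disjoint union, over these faces, of the events $\{w\in C_F,\ y\in F\}$.

Fix such a face. Given $(x_V,Z_V)$, the component of $y$ orthogonal to $V$ is centered normal with covariance $(1+\tau^2)I=s^{-2}I$, where $\tau=\|Zw\|$. Hence $y\in F$ has conditional probability $g_F(s)/\phi_k(sp)$.

Given $Z_V$, the density of $w$ is $\det(S_V)\,\phi_k(S_Vw+p)$. For a fixed unit vector $u\in V$, the Bartlett decomposition gives
$$S_Vu=X^2u+Xz,\qquad\det S_V=X^2\det W.$$
Here $X=\|Zu\|\sim\chi_\nu$, the vector $z$ is standard normal on $V\cap u^\perp$, and $W$ is a $(k-1)$-dimensional Wishart matrix with $\nu-1$ degrees of freedom. The three are independent, and $\mathbb E\det W=(\nu-1)!/(n-1)!$.

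Use polar coordinates $w=(\tau/X)u$, and write $p=-au+p_\perp$. Then
$$\phi_k(S_Vw+p)=\phi(\tau X-a)\,\phi_{k-1}(\tau z+p_\perp),\qquad\mathbb E\,\phi_{k-1}(\tau z+p_\perp)=s^{k-1}\phi_{k-1}(sp_\perp).$$
On the event that $F$ is selected, $(u,\tau,X)$ therefore has density
$$\frac{(\nu-1)!}{(n-1)!\,\kappa_\nu}\,\rho^{k-1}X^ne^{-X^2/2}\phi(\tau X-a)\,\frac{g_F(s)}{\phi(sa)}.$$
Substitute $X=sv$ and use $|d\tau/ds|=1/(\rho s^2)$. The density of $(u,s,v)$ is
$$\frac{\kappa\,\rho^{k-2}s^{n-1}}{(n-1)!}\,v^n\phi(v-\rho a)\,g_F(s).$$
Its integral over $v$ is $P_k\,g_F(s)$. □

**Lemma 2.** *For $0<s\le1$, we have $\langle M\rangle_s\le1$. Suppose that $f_k$ and $\partial_sf_k$ are continuous on $(0,1)\times\mathbb R$, and that $f_k$ is $C^1$ on each of $\{a\ge0\}$ and $\{a\le0\}$. Then*
$$\frac d{ds}\langle f\rangle_s=\langle\mathcal Af\rangle_s.$$

*Proof.* Every point outside $sD$ has a unique form $y+ru$, with $y$ in the relative interior of some $sF$, $u\in U_F$ and $r>0$. The volume element is $r^{k-1}dy\,du\,dr$, and $\phi_N(y+ru)=\phi_N(y)e^{sar-r^2/2}$. So $\langle M\rangle_s$ is the standard normal probability of the complement of $sD$.

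For a facet $F'$ of a face $F$, let $e_{FF'}$ be the outward unit normal to $F$ along $F'$, within the affine hull of $F$. With $k=k(F)$ and $j=N-k$,
$$g_F(s)=\phi_k(sp_F)\int_{F-p_F}s^j\phi_j(sy)\,dy.$$
The derivative of the integrand in $s$ is $s^{j-1}\operatorname{div}(y\,\phi_j(sy))$. The divergence theorem gives
$$g_F'(s)=-s\|p_F\|^2g_F(s)+\sum_{F'}\big(e_{FF'}^\top p_{F'}\big)\,g_{F'}(s).$$

Now fix $F'$ with $k(F')=k+1\ge2$. The set $U_{F'}$ lies in a sphere of dimension $k$. Its boundary consists of the sets $U_F$ for those $F$ that have $F'$ as a facet, and its outward conormal on $U_F$ is $-e_{FF'}$. On this sphere, $a$ has gradient $\nabla a=-p_{F'}-au$, with $\|\nabla a\|^2=m$, and Laplacian $-ka$. The divergence theorem for the Lipschitz field $f_k\nabla a$ gives
$$\sum_F\big(e_{FF'}^\top p_{F'}\big)\int_{U_F}f_k\,du=\int_{U_{F'}}\big(m\,\partial_af_k-kaf_k\big)\,du.$$
The possible kink at $a=0$ is harmless, since $\{a=0\}$ is a null set unless $p_{F'}=0$, in which case the field vanishes.

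Differentiate $\langle f\rangle_s$, insert these two identities, and use $\|p_F\|^2=a^2+m$. Collecting the terms that belong to each face gives (7). □

**Lemma 3.** *With terms multiplied by $k-1$ omitted when $k=1$,*
$$\partial_aM_k=sM_{k+1},\qquad\partial_aG_k=sG_{k+1},\tag{14}$$
$$M_{k+1}=saM_k+(k-1)M_{k-1}+1_{\{k=1\}},\qquad G_{k+1}=saG_k+(k-1)G_{k-1}+E_k,\tag{15}$$
$$\partial_sM_k=sa^2M_k+(k-1)aM_{k-1}+a1_{\{k=1\}},\qquad\partial_sG_k=sa^2G_k+(k-1)aG_{k-1}+P_k.\tag{16}$$
*The identities for $G$ are asserted for $k\le\nu+2$ in (15), and for $k\le\nu+1$ in (16).*

*Proof.* Equation (14) is immediate. The remaining identities for $M$ follow from integration by parts and $\partial_sM_k=aM_{k+1}$.

We have $\partial_a\Pi=\mathbb E\,\phi(\tau\chi_\nu-a)$ and $\partial_\tau\Pi=-\mathbb E\,\chi_\nu\phi(\tau\chi_\nu-a)$. By $(*)$, these give
$$G_2=saG_1+E_1,\qquad\partial_sG_1=sa^2G_1+\nu E_0/s.$$
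Note that $\partial_aE_k=sE_{k+1}$. Applying $(\partial_a/s)^{k-1}$ to the first identity gives (15). Applying it to the second gives
$$\partial_sG_k+\frac{k-1}sG_k=sa^2G_k+2(k-1)aG_{k-1}+\frac{(k-1)(k-2)}sG_{k-2}+\frac\nu sE_{k-1}.$$
For $k\ge2$, substitute $G_k=saG_{k-1}+(k-2)G_{k-2}+E_{k-1}$ in the second term on the left. Since $\nu-(k-1)=n$, this gives (16). □

**Lemma 4.**

*(a) For $k\le\nu+1$, $G_k$ is positive and extends continuously to $s=1$, where it equals $M_k$. For $k\le\nu$, $q_k(s)=\mathbb P(\chi_k>\tau\chi_n)$ with independent chi variables. Moreover $q_1<\dots<q_\nu<q_{\nu+1}=1$.*

*(b) For $a\ge0$ and $k\le\nu$,*
$$0<M_{k+1}(Q_{k+1}-Q_k)\le E_k,\qquad0<\partial_aQ_k\le sE_k/M_k,\qquad\lim_{a\to\infty}Q_k=1.$$
*Also $Q_{\nu+1}\ge1$ for $a\ge0$.*

*(c) For $a\le0$ and $k\le\nu$, we have $G_k\,q_k'/q_k\le P_k$.*

*Proof.* (a) Integrating $\partial_a\Pi$ from $-\infty$ and using $(*)$ gives
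$$G_1=\kappa s^{\nu-1}\int_0^\infty e^{sar-r^2/2}H_{\nu-1}(\rho a-\tau r)\,dr.\tag{17}$$
Differentiating in $a$,
$$G_k=\kappa s^{\nu-1}\sum_{j=0}^{k-1}\binom{k-1}j\tau^j\int_0^\infty r^{k-1-j}e^{sar-r^2/2}H_{\nu-1-j}(\rho a-\tau r)\,dr.\tag{18}$$
Every term is positive when $k\le\nu+1$. At $s=1$ only $j=0$ remains, and $\kappa H_{\nu-1}(0)=1$, so $G_k=M_k$.

At $a=0$, we have $M_k=\kappa_k$, and (16) gives $q_k'=P_k(s,0)/\kappa_k$. This is zero for $k=\nu+1$. For $k\le\nu$ it equals $\kappa_{\nu+1}\rho^{k-2}s^{n-1}/(\kappa_k\kappa_n)$, which is the density of $\chi_n/(\chi_n^2+\chi_k^2)^{1/2}$. Since $q_k(1)=1$, the formulas for $q_k$ follow. So does their ordering, because $n$ falls as $k$ rises.

(b) Integrating $\partial_a\Pi$ from $+\infty$ instead gives
$$M_1-G_1=\int_0^\infty e^{-sar-r^2/2}\big[\kappa s^{\nu-1}H_{\nu-1}(\rho a+\tau r)-1\big]dr.$$
All $a$-derivatives of this expression grow at most polynomially as $a\to\infty$, while $M_k$ grows at least like $e^{s^2a^2/2}$. Hence $Q_k\to1$ for $k\le\nu+1$.

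Let $W_k=G_{k+1}M_k-G_kM_{k+1}=M_kM_{k+1}(Q_{k+1}-Q_k)$. By (14) and (15),
$$\partial_aQ_k=\frac{sW_k}{M_k^2},\qquad\partial_a\big(e^{-s^2a^2/2}W_k\big)=s\,e^{-s^2a^2/2}E_{k+1}M_k.\tag{19}$$
For $k\le\nu$ we have $E_{k+1}>0$, and $W_k>0$ at $a=0$ by (a). So $W_k>0$ for all $a\ge0$. Next, (15) gives
$$M_{k+1}(Q_{k+1}-Q_k)=E_k-(k-1)M_{k-1}(Q_k-Q_{k-1})-1_{\{k=1\}}Q_1\le E_k.$$
The bounds on $\partial_aQ_k$ now follow from (19).

For $k=\nu+1$ and $a>0$, we have $E_{\nu+2}<0$. By (19), $\partial_aQ_{\nu+1}$ can change sign only once, from positive to negative. Since $Q_{\nu+1}$ equals one at zero and tends to one at infinity, it is at least one in between.

(c) By (a), it suffices to show that $G_k(s,a)/G_k(s,0)\le H_n(\rho a)/H_n(0)$. We prove this for each term of (18). Let $l=\nu-1-j$ and $b=\rho a\le0$. Note that
$$H_l(b)/H_l(0)=e^{-b^2/2}\,\mathbb E\,e^{b\chi_{l+1}},$$
which is nonincreasing in $l$.

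If $j\le k-2$, then $l\ge n$. The function $H_l$ is log-concave, being a convolution of log-concave functions. So
$$e^{sar}\,\frac{H_l(b-\tau r)}{H_l(-\tau r)}\le\frac{H_l(b)}{H_l(0)}\le\frac{H_n(b)}{H_n(0)}.$$

If $j=k-1$, then $l=n-1$. By (17) with $n$ in place of $\nu$, this term is a constant multiple of $e^{s^2a^2/2}\,\mathbb P(\xi+a>\tau\chi_n)$. By $(*)$, the density of $(\xi+a)/\chi_n$ at $\tau$, divided by the same density with $a=0$, is
$$e^{-s^2a^2/2}H_n(\rho a)/H_n(0)=e^{-a^2/2}\,\mathbb E\,e^{\rho a\chi_{n+1}}.$$
This is nonincreasing in $\tau$ because $a\le0$. The ratio of the two upper tail probabilities is therefore at most its value at $\tau$, which is the required bound. □

**Lemma 5.** *For $a\ge0$ and all $k\ge1$,*
$$\psi_k(r)\le\psi_k(\bar r_k)e^{-(r-\bar r_k)^2/2}\quad(r>0),\qquad\psi_k(\bar r_k+y)\ge\psi_k(\bar r_k)e^{-y^2}\quad(y\ge0).\tag{20}$$
*For $a\ge0$ and $k\le\nu$, with a universal constant $C$:*

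*(a) $P_k\le2s^{-3}|r_s'|\,\psi_k(r_s)$;*

*(b) $Q_k\le(2/s)\,e^{-d_k^2/2}$ if $d_k\le0$;*

*(c) $E_k/M_k+Q_k(1-Q_k)\le(C/s)\,e^{-d_k^2/2}$.*

*Proof.* We have $(\log\psi_k)''=-1-(k-1)/r^2$. This is at most $-1$ everywhere, and at least $-2$ beyond $\bar r_k\ge\sqrt{k-1}$. That proves (20).

For $y>0$, the inequality $\phi(v-b)\le\phi(0)e^{-y(v-b)+y^2/2}$ gives
$$H_j(b)\le\phi(0)\,y^{-j-1}e^{yb+y^2/2}\qquad(j\ge0).$$
Take $y=s\sqrt\nu$, so that $\tau y=r_s$ and $y^2+r_s^2=\nu$. By (20) with $a=0$ and $k=\nu+1$, we have $\kappa\,\phi(0)\,\nu^{-\nu/2}e^{\nu/2}\le2$. Inserting these bounds in the definition of $E_k$ and in (18) gives
$$E_k\le\frac2s\,\psi_k(r_s)\quad(0\le k\le\nu),\qquad G_k\le\frac2s\int_{r_s}^\infty\psi_k(r)\,dr.\tag{21}$$

Part (a) follows from $P_k\le\nu E_{k-1}/s$ and $|r_s'|=\nu s/r_s$.

If $d_k\le0$ and $r\ge r_s$, then $r+d_k\ge\bar r_k$, so $\psi_k(r)\le e^{-d_k^2/2}\psi_k(r+d_k)$. With (21), this proves (b).

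By (20), $M_k\ge\frac{\sqrt\pi}2\psi_k(\bar r_k)$. So (20) and (21) give the bound on $E_k/M_k$ in (c). The bound on $Q_k(1-Q_k)$ follows from (b) when $d_k\le0$. When $d_k\ge0$, use Lemma 4(b) and $\partial_ad_k\ge s/2$ to get
$$1-Q_k\le\int_a^\infty\frac{sE_k}{M_k}\,da'\le\frac Cs\int_{d_k}^\infty e^{-y^2/2}dy\le\frac{C'}s\,e^{-d_k^2/2}.\qquad\square$$

**Lemma 6.** *If $c(s)$ is nonincreasing and $C^1$ on $(0,1)$, then*
$$\int_{\{s:\,c(s)>0\}}\big\langle1_{\{a>0\}}\,(a-c')\,\psi_k(c)\big\rangle_s\,ds\le1.$$

*Proof.* Let $\omega(a)$ be a nondecreasing $C^1$ function with values in $[0,1]$ that vanishes for $a\le0$. On the interval where $c>0$, take $f_k=\omega(a)\int_{c(s)}^\infty\psi_k(r)\,dr$ for all $k\ge1$.

Then $\partial_af_k\ge sf_{k+1}$. Integration by parts shows that the first bracket in (7) equals $\omega(a)(a-c')\psi_k(c)$. Since $0\le\langle f\rangle_s\le\langle M\rangle_s\le1$, Lemma 2 gives the stated bound with $\omega$ in place of the indicator. Letting $\omega$ increase to the indicator completes the proof. □
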